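# Multiscale Experience Replay for Policy Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for policy optimization with experience replay typically require a bounded, Lipschitz score function. Under these conditions, and with exact advantages, Zheng, Xie, Feng and Choy (2026) bound the average squared policy gradient after $K$ iterations by $\widetilde O(K^{-1/2})$. We show that replay makes all three requirements unnecessary. We assume only that the score has a bounded moment of some order $q>1$, and we select stored samples by comparing their likelihood ratios across a hierarchy of past policies. With $d$ policy parameters and a single Markov trajectory, the resulting algorithm converges at rate
$$\widetilde O\big((d/K)^{\beta_q}\big),\qquad \beta_q=\min\{2/3,\;1-1/q\}.$$
If the objective is smooth, its smoothness constant enters only through logarithms. Otherwise the bound holds for Goldstein stationarity, with polylogarithmic dependence on the radius. A lower bound for all learners that sample from the policy class shows that $\beta_q$ is optimal for every $q>1$. Thus two moments of the score give the exponent $1/2$, and three are necessary and sufficient for the exponent $2/3$.

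## 1 Introduction

Policy gradient methods improve a parametric policy using gradients estimated from interaction with the system. When interaction is expensive, it is natural to store observations and evaluate them again under later policies. Zheng et al. (2026) proposed such a method, PG-VRER, which replays a batch when the variance of its likelihood ratio estimator is small enough. With step sizes proportional to $k^{-r}$ and buffer size $B_K$, their main convergence theorem gives
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2=O\Big(\frac1{K^{1-r}}+\frac{B_K+\log^2K}{K^r}\Big).\tag{1}$$
The best choice of $r$ yields $\widetilde O(K^{-1/2})$.

The proof of (1) uses exact advantages and a score $\nabla_\theta\log\pi_\theta$ that is bounded and Lipschitz. Gaussian policies violate boundedness, and ReLU networks violate continuity. Both appear in the experiments of that paper. Recursive variance reduction reaches the faster rate $K^{-2/3}$, but it works by subtracting gradient estimates at nearby policies, so it too needs a regular score. This paper addresses the following question: *How fast can replay-based policy optimization converge when only a moment of the score is controlled?*

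Our starting point is that a stored sample can be evaluated at a new policy however abruptly the score has changed. What limits reuse is the probability that the new policy does something the old policy rarely did. Under a $q$-th moment bound, this probability is of order $\rho^q$ at parameter distance $\rho$. A large old batch can therefore estimate most of the gradient, while smaller and more recent batches estimate what it misses.

We make three contributions. First, we develop Multiscale Experience Replay (MER), a selection rule that assigns each possible sample to the oldest stored policy that covers it. Second, we prove that the resulting algorithm, PG-MER, attains the rate $\widetilde O((d/K)^{\beta_q})$, both on average and at its final policy. It needs no critic, no continuity of the score and no uniform bound on importance weights. Third, we prove that the exponent $\beta_q$ cannot be improved. The costs are the factor $d$, which is absent from (1), and additional offline computation.

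Section 2 reviews related work, and Section 3 states the problem and assumptions. Section 4 introduces the estimator, and Section 5 bounds its variance and bias. Section 6 presents the algorithm. Section 7 gives the upper and lower bounds. All proofs are in the appendices.

## 2 Related Works

Vanilla policy gradient attains the rate $K^{-1/2}$ under smoothness conditions (Yuan et al., 2022). Variance reduction improves this to $K^{-2/3}$ (Xu et al., 2020). Zhang et al. (2021) and Paczolay et al. (2026) removed the assumption that importance weights have uniformly bounded variance, and Cesani et al. (2026) obtained global guarantees under gradient domination. These analyses keep a Lipschitz condition on the score, at least in mean square, and depend polynomially on its constant. Zhang et al. (2022) allow Hölder scores, at slower rates.

For experience replay, Lin et al. (2024) give an asymptotic analysis. The closest finite-time result is that of Montenegro et al. (2026), who obtain $\widetilde O(d/K)$ for regular policies whose importance weights have uniformly bounded variance. Like them, we use a union bound over parameters to handle the dependence of the current policy on stored data. Theorem 7 shows that their rate is unattainable under score conditions alone.

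For nonsmooth objectives, Cutkosky et al. (2023) find a $(\delta,\epsilon)$-stationary point in the sense of Goldstein (1977) with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients. For a smooth objective, this gives the rate $K^{-1/2}$. Our number of transitions depends only polylogarithmically on $1/\delta$. When the data distribution is fixed, Kornowski et al. (2025) show by uniform convergence that Goldstein stationarity generalizes from the sample to the population. In our problem, the distribution moves with the policy.

Several of our tools are borrowed:

- The selection rule is a partition of unity, as in multiple importance sampling (Veach and Guibas, 1995).
- The hierarchy of batches follows multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2020).
- We use truncated means (Bubeck et al., 2013) and the link between ball smoothing and Goldstein stationarity (Lin et al., 2022).
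- The lower bound builds on hidden chains (Carmon et al., 2020; Arjevani et al., 2023) and periodic hard functions (Hollender and Zampetakis, 2023).

The lower bounds of Paczolay et al. (2026) concern an oracle that hides states and actions. In ours, the learner observes the whole trajectory and knows the policy class.

## 3 Problem Description

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. The letter $C$ denotes a constant that depends only on $q$ and may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

### 3.1 Markov Decision Process

Consider an MDP with standard Borel state and action spaces, reward $r$, transition kernel $P$, initial state $s_\circ$ and discount factor $\gamma\in(0,1]$. As in the analysis of Zheng et al. (2026), the data form one trajectory of the restart kernel. This kernel follows $P$ with probability $\gamma$ and returns to $s_\circ$ otherwise.

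A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a state kernel $P_\theta$ with stationary law $\mu_\theta$. The objective is
$$J(\theta)=\mathbb E_{s\sim\mu_\theta,\;a\sim\pi_\theta(\cdot|s)}[r(s,a)].$$
This is the normalized discounted return if $\gamma<1$ and the average reward if $\gamma=1$.

In iteration $k$, the learner runs $\pi_{\theta_k}$ for $n$ transitions and then computes with its stored data. After $K$ iterations it has used $N=nK$ transitions and returns $\theta_{K+1}$. It knows the policy class and the constants in the following assumptions.

### 3.2 Regularity Conditions

**A.1 (Score moment).** The reward satisfies $|r|\le U_r$. The policy has a positive, jointly measurable density with respect to a $\sigma$-finite measure, and $\theta\mapsto\log\pi_\theta(a|s)$ is locally Lipschitz. Let $\psi_\theta(s,a)$ be its gradient, set to zero where the gradient does not exist. For some $q>1$ and $G>0$,
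$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\psi_\theta(s,a)\|^q\le G^q\quad\text{for all }s,\theta.$$

**A.2 (Uniform ergodicity).** For some integer $\tau\ge1$, $\|P_\theta^\tau(s,\cdot)-\mu_\theta\|_{TV}\le1/4$ for all $s,\theta$.

Assumption A.2 is equivalent to the ergodicity assumption behind (1), whereas A.1 is much weaker than the corresponding policy assumption. It holds for every $q$ for softmax policies whose logits are uniformly Lipschitz in $\theta$. It also holds for fixed-variance Gaussian policies whose means are uniformly Lipschitz in $\theta$. In both cases, ReLU networks with bounded parameter Jacobian qualify.

**Lemma 1.** *Under A.1 and A.2, $J$ is $3\tau U_rG$-Lipschitz.*

### 3.3 Stationarity Measure

Since $J$ need not be differentiable everywhere, we use the Goldstein measure
$$\mathcal G_\delta(\theta)=\operatorname{dist}\Big(0,\ \overline{\operatorname{conv}}\{\nabla J(y):\|y-\theta\|\le\delta,\ \nabla J(y)\text{ exists}\}\Big).$$
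If $\|\nabla J(x)-\nabla J(y)\|\le L_J\|x-y\|^a$ for all $x,y$, then
$$\mathcal G_\delta(\theta)\le\|\nabla J(\theta)\|\le\mathcal G_\delta(\theta)+L_J\delta^a.\tag{2}$$

## 4 Likelihood Ratio Based Gradient Estimation

In Sections 4–6 we take $U_r=G=1$. This is achieved by rescaling $r$ and $\theta$, which replaces $\delta$ by $G\delta$. We also take $q\le3$, since A.1 with $q>3$ implies A.1 with $q=3$.

### 4.1 Blocks of Transitions

Let $\delta_0=\min\{\delta,N^{-2}\}$. Let $\ell$ be the smallest multiple of $n$ with
$$\ell\ge1+\tau\lceil\log_2(4dN^2/\delta_0)\rceil.$$
Our unit of reuse is a *block* $\omega=(s_1,a_1,\dots,s_\ell,a_\ell)$. Define
$$p_x(\omega)=\prod_{t=1}^\ell\pi_x(a_t|s_t),\qquad Z_x(\omega)=\sum_{t=1}^\ell\psi_x(s_t,a_t),\qquad R(\omega)=r(s_\ell,a_\ell).$$
We write $\mathbb P_x^s$ and $\mathbb E_x^s$ for a block generated by $\pi_x$ from $s_1=s$. Set
$$\sigma=c_q\,\ell^{\max\{1/2,\,1/q\}},\qquad c_q=\max\{q-1,\,1/(q-1)\}.$$

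**Lemma 2 (Coverage).** *Fix a starting state $s$.*

*(i) For almost every $x$, $\mathbb E_x^s\|Z_x\|^q\le\sigma^q$. The weak gradient of $x\mapsto\mathbb E_x^sR$ is $\mathbb E_x^s[RZ_x]$.*

*(ii) For all $x,y$, $\ \mathbb P_x^s(p_x>2p_y)\le(5\sigma\|x-y\|)^q$.*

Let $\xi$ be uniform on the ball of radius $\delta_0$, and put $F(x)=\mathbb EJ(x+\xi)$.

**Lemma 3 (Smoothing).** *We have $|F|\le1$, and $\nabla F$ is $L$-Lipschitz with $L=6d\tau/\delta_0$. For all $x$ and $s$,*
$$\big\|\nabla F(x)-\mathbb E_\xi\mathbb E^s_{x+\xi}[RZ_{x+\xi}]\big\|\le N^{-2},\qquad \mathcal G_\delta(x)\le\|\nabla F(x)\|\le2\sigma.$$

The constant $L$ is very large. It determines the number of offline steps, but affects the number of transitions only through $\log L$.

### 4.2 Multiscale Selection Rule

Fix an accuracy level $i\ge0$ and behavior parameters $\vartheta_0,\dots,\vartheta_i$, called *anchors*. Anchor $j$ will be kept within $2\rho_j$ of the current iterate, where $\rho_j=2^{-j}/\sigma$. For a target parameter $y$, define the disjoint events
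$$\textbf{Selection Rule:}\qquad E_j(y)=\big\{p_y\le2p_{\vartheta_j},\quad p_y>2p_{\vartheta_l}\text{ for all }l<j,\quad\|Z_y\|\le2^i\sigma\big\}.$$
Each block $\omega$ generated by anchor $j$ is stored with an independent copy of $\xi$. Its contribution at the iterate $x$ is
$$Y_j(x)=\mathbf 1\{\omega\in E_j(y)\}\,\frac{p_y(\omega)}{p_{\vartheta_j}(\omega)}\,R(\omega)Z_y(\omega),\qquad y=x+\xi.\tag{3}$$
The *MER estimator* averages (3) over the blocks of each anchor and adds the $i+1$ averages.

## 5 Variance-Bias Analysis of Multiscale Replay

**Proposition 4.** *Suppose $\ell\le N$ and $2^i\le N$. Fix $x$, the anchors and a starting state $s$. Let the block in $Y_j(x)$ have law $\mathbb P^s_{\vartheta_j}$.*

*(i) For $0\le j\le i$, we have $\|Y_j(x)\|\le2^{i+1}\sigma$ and $\|\mathbb EY_j(x)\|\le\sigma$. If $j=0$ or $\|x-\vartheta_{j-1}\|\le2\rho_{j-1}$, then*
$$\mathbb E\|Y_j(x)\|^2\le C\sigma^22^{(3-q)i-j}.$$

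*(ii) If $\|x-\vartheta_i\|\le2\rho_i$, then*
$$\Big\|\sum_{j=0}^i\mathbb EY_j(x)-\nabla F(x)\Big\|\le C\sigma2^{-(q-1)i}.$$

Part (i) explains the role of the third moment. Anchor $j$ must be replaced $2^j$ times as often as anchor $0$. When $q=3$, its variance bound is $2^j$ times smaller, so every scale costs as much as the coarsest one. When $q<3$, the extra factor $2^{(3-q)i}$ remains.

## 6 Multiscale Replay for Policy Optimization

Let $\Lambda=\log\big(2d\tau N(1+1/(G\delta))\big)$, $M=\lfloor N/(2\ell)\rfloor$ and $D=C_1d\Lambda$. Let $I\ge0$ be the largest integer with
$$8(I+1)D\,2^{2qI}\le M.\tag{4}$$
If there is none, the algorithm keeps its initial policy throughout. Otherwise, for $0\le j\le i\le I$, set
$$m_{ij}=\lceil D\,2^{(q+1)i-j}\rceil,\qquad\epsilon_i=C_0(I+1)\sigma2^{-(q-1)i},\qquad\eta=\epsilon_I/L.$$
The constants $C_0,C_1\ge2$ depend only on $q$ and are fixed in Appendix B.

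The buffer has one *slot* for each pair $(i,j)$. A slot holds an anchor $\vartheta_{ij}$, an integer stamp and $m_{ij}$ blocks. The slots with first index $i$ form *row* $i$.

> **Algorithm 1 (PG-MER).** Start from any $x_0$ with all slots empty.
>
> For $t=0,1,\dots,t_{\max}=\lfloor2/(\eta\epsilon_I)\rfloor$, try the rows $i=0,1,\dots,I$ in order.
>
> 1. **Execution.** Call slot $(i,j)$ *stale* if it is empty or its stamp differs from $\lfloor t\eta/\rho_j\rfloor$. Give every stale slot of row $i$ this stamp and the anchor $x_t$. Then replace the blocks in those slots. To collect one block for slot $(i,j)$, run $\pi_{\vartheta_{i0}}$ for $\ell$ steps and then record $\ell$ steps of $\pi_{\vartheta_{ij}}$.
> 2. **Selection.** Compute the MER estimator $v$ at $x_t$ from row $i$.
> 3. **Offline update.** If $\|v\|>4\epsilon_i$, let $x_{t+1}$ be a point of $x_0+\frac{\eta}{5\sqrt d}\mathbb Z^d$ nearest to $x_t+\eta v/\|v\|$, and proceed to the next $t$.
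>
> Stop if no row produces an update or the loop ends. Run the last point for all remaining iterations, and return it as $\theta_{K+1}$.

The parameters $\theta_1,\dots,\theta_K$ are those actually run. Appendix B shows that the algorithm never exceeds $K$ iterations.

The unrecorded steps in Step 1 give all blocks of a row nearly the same starting law. This is needed for the pieces in Proposition 4(ii) to add up to the gradient. Trying coarse rows first keeps the algorithm from spending many iterations on policies with large gradients.

## 7 Finite-Time Convergence Analysis of PG-MER

### 7.1 Convergence Rate

We return to general $U_r$, $G$ and $q$. Recall that $\beta_q=\min\{2/3,1-1/q\}$.

**Theorem 5 (Convergence of PG-MER).** *Suppose A.1 and A.2 hold. Let $\delta>0$ and $\bar\ell=n+\tau\Lambda$. For all $n,K\ge1$, Algorithm 1 satisfies*
$$\frac1K\sum_{k=1}^K\mathcal G_\delta(\theta_k)^2+\mathcal G_\delta(\theta_{K+1})^2\ \le\ C\,U_r^2G^2\,\Lambda^5\,\bar\ell^{\,\max\{1,2/q\}}\Big(\frac{d\,\bar\ell}{nK}\Big)^{\beta_q}\tag{5}$$
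*with probability at least $1-1/(nK)$. The same bound holds in expectation.*

Taking $\delta=(U_rG/(L_JN))^{1/a}$ in (2) gives a bound on the criterion in (1).

**Corollary 6.** *Suppose in addition that $\nabla J$ is Hölder continuous with exponent $a\in(0,1]$ and constant $L_J$. With this choice of $\delta$, (5) holds with $\|\nabla J\|$ in place of $\mathcal G_\delta$. In particular, for $q\ge3$ and fixed $n,\tau,U_r,G,a$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2=\widetilde O\big((d/K)^{2/3}\big),$$
*where $L_J$ appears only inside logarithms.*

Corollary 6 asks for regularity of $J$ alone. Averaging over states can supply this even when the score is discontinuous.

The assumptions behind (1) imply A.1 with $q=3$, A.2 and a Lipschitz gradient (Zheng et al., 2026, Lemma 1). In that setting, Corollary 6 raises the exponent in (1) from $1/2$ to $2/3$. The exponent $2/3$ is already known for regular scores. The gain over those results is that the Lipschitz constant of the score has disappeared from the polynomial factors and may even be infinite.

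The offline computation is polynomial in $d$, $N$, $\tau$ and $1/(G\delta)$. Theorem 5 therefore does not conflict with oracle lower bounds, which count gradient evaluations.

### 7.2 Optimality of the Exponent

**Theorem 7 (Lower bound).** *Fix $q>1$, $\gamma\in(0,1]$ and $\kappa>0$. For every sufficiently large $N$, there are a policy class of dimension $d=O(\log^2N)$ and a family of two-state MDPs with the following properties.*

*(i) Assumptions A.1 and A.2 hold with $U_r=G=\tau=1$, and $J$ is continuously differentiable.*

*(ii) Consider any randomized learner that observes $N$ transitions, chooses a policy from the class before each one, and returns $\hat\theta\in\mathbb R^d$. On some MDP of the family,*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ \ge\ \mathbb E\,\mathcal G_{1/N}(\hat\theta)^2\ \ge\ N^{-\beta_q-\kappa}.$$

Choosing $\hat\theta$ uniformly from $\theta_1,\dots,\theta_K$ extends the bound to the average criterion. On these instances, with $n$ fixed and $\delta=1/N$, the right side of (5) is $\widetilde O(N^{-\beta_q})$. Hence $\beta_q$ is the exact minimax exponent.

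## 8 Conclusion

With multiscale replay, the convergence exponent of policy optimization is determined by the number of moments of the score. Smoothness affects the amount of interaction only logarithmically.

Three questions remain open. First, we do not know whether the factor $d$ is necessary, and for large $d$ and regular scores the dimension-free bounds of earlier work can be smaller than (5). Second, PG-MER reuses blocks whose length is about the mixing time, and we make no claim for the single-step estimator of PG-VRER. Third, for $q<3$ the lower bound uses the restriction that behavior policies belong to the class. Other behavior policies might do better.

## Appendix A: Proofs of Preliminary Results

We use two inequalities for martingale differences $e_1,\dots,e_m$ in a Hilbert space.

- (Burkholder, 1988.) For $q>1$, $\ \mathbb E\|\sum_te_t\|^q\le c_q^q\,\mathbb E(\sum_t\|e_t\|^2)^{q/2}$.
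- (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Suppose $\|e_t\|\le b$ and $\mathbb E[\|e_t\|^2\mid\text{past}]\le V$. Then with probability at least $1-2e^{-D}$,
$$\Big\|\frac1m\sum_te_t\Big\|\le\sqrt{\frac{2VD}m}+\frac{2bD}{3m}.\tag{6}$$

By A.2, $P_\theta^\tau$ contracts total variation by a factor $1/2$. Hence
$$\|P_\theta^t(s,\cdot)-\mu_\theta\|_{TV}\le2^{-\lfloor t/\tau\rfloor}.\tag{7}$$

### A.1 Proof of Lemma 1

Fix $s$ and a function $\phi$ of the action with $|\phi|\le1$. Since $\int\|\psi_x\|\pi_x\le G$, Fubini's theorem allows integration by parts in $x$ under the action integral. Thus $x\mapsto\int\phi\,\pi_x$ has weak gradient $\int\phi\,\psi_x\pi_x$. This function is continuous by Scheffé's lemma, so it is $G$-Lipschitz. Therefore
$$\Delta:=\sup_s\|\pi_x(\cdot|s)-\pi_y(\cdot|s)\|_{TV}\le G\|x-y\|/2.$$
Stationarity and contraction give
$$\|\mu_x-\mu_y\|_{TV}\le\tau\Delta+\tfrac12\|\mu_x-\mu_y\|_{TV}.$$
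The stationary state-action laws are therefore within $(2\tau+1)\Delta$ in total variation. It follows that $|J(x)-J(y)|\le2U_r(2\tau+1)\Delta\le3\tau U_rG\|x-y\|$. ∎

### A.2 Proof of Lemma 2

Write $\mathbb P_x^s=p_x\nu_s$, where the $\sigma$-finite measure $\nu_s$ does not depend on $x$.

(i) Since $\mathbb E^s_x\|Z_x\|\le\ell$, the same integration by parts gives the weak gradient formula.

Taking $\phi=1$ in the preceding proof shows that, for each state, $\int\psi_x\pi_x=0$ for almost every $x$. By Fubini's theorem, for almost every $x$ this identity holds at all states of $\nu_s$-almost every block. For such $x$, the summands of $Z_x$ are martingale differences under $\mathbb P_x^s$.

The $L^q$ norm of $(\sum_t\|\psi_x(s_t,a_t)\|^2)^{1/2}$ is at most $\ell^{1/2}$ for $q\ge2$, by Minkowski's inequality. It is at most $\ell^{1/q}$ for $q\le2$, by subadditivity of $u\mapsto u^{q/2}$. Burkholder's inequality gives the moment bound.

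(ii) Call a parameter *regular* if the moment bound holds there and all $\ell$ log-densities are differentiable there for almost every block. Almost every parameter is regular, by (i) and Rademacher's theorem. Hence, for almost every shift $z$, the point $y_u=y+z+u(x-y)$ is regular for almost every $u\in[0,1]$. For such $z$,
$$p_{x+z}^{1/q}-p_{y+z}^{1/q}=\frac1q\int_0^1p_{y_u}^{1/q}\langle Z_{y_u},x-y\rangle\,du\qquad\nu_s\text{-a.e.}$$
By Minkowski's inequality, the $L^q(\nu_s)$ norm of this difference is at most $\sigma\|x-y\|$. Let $z\to0$ along such shifts. Fatou's lemma gives the same bound for $z=0$.

On $\{p_x>2p_y\}$, since $q\le3$,
$$p_x^{1/q}-p_y^{1/q}\ge(1-2^{-1/3})p_x^{1/q}\ge p_x^{1/q}/5.$$
Raising to the power $q$ and integrating proves the claim. ∎

### A.3 Proof of Lemma 3

The bound $|F|\le1$ is immediate. The uniform laws on two balls of radius $\delta_0$ whose centers are $h\le\delta_0$ apart have total variation distance at most $1-(1-h/\delta_0)^d\le dh/\delta_0$. Hence, for any bounded scalar or vector function $g$,
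$$x\mapsto\mathbb Eg(x+\xi)\quad\text{is }(2d\|g\|_\infty/\delta_0)\text{-Lipschitz}.\tag{8}$$

We have $\nabla F(x)=\mathbb E\nabla J(x+\xi)$. This vector lies in the convex set defining $\mathcal G_\delta(x)$, so $\mathcal G_\delta(x)\le\|\nabla F(x)\|$. It is $L$-Lipschitz in $x$ by (8) and Lemma 1.

By (7) and the choice of $\ell$, the function $g(x)=J(x)-\mathbb E_x^sR$ satisfies $|g|\le\delta_0/(2dN^2)$. By (8), its ball average has gradient norm at most $N^{-2}$. Together with Lemma 2(i), this proves the approximation bound. It also gives $\|\nabla F\|\le\sigma+N^{-2}\le2\sigma$. ∎

### A.4 Proof of Proposition 4

Condition on $y=x+\xi$. Almost surely, the moment bound of Lemma 2(i) holds at $y$. Also $\sigma\delta_0\le c_q\ell/N^2\le c_q2^{-i}$. So whenever $l\le i$ and $\|x-\vartheta_l\|\le2\rho_l$, Lemma 2(ii) gives
$$\mathbb P_y^s(p_y>2p_{\vartheta_l})\le C2^{-ql}.\tag{9}$$

(i) The bound on $\|Y_j\|$ follows from the selection rule. A change of measure gives
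$$\mathbb E[Y_j\mid y]=\mathbb E_y^s[\mathbf 1_{E_j}RZ_y],\qquad\mathbb E[\|Y_j\|^2\mid y]\le2\,\mathbb E_y^s[\mathbf 1_{E_j}\|Z_y\|^2].$$
The first identity yields $\|\mathbb EY_j\|\le\sigma$.

Suppose $q\ge2$. By (9) with $l=j-1$, or trivially if $j=0$, we have $\mathbb P_y^s(E_j)\le C2^{-qj}$. Hölder's inequality then bounds the second moment by
$$C\sigma^22^{-(q-2)j}=C\sigma^22^{(3-q)j-j}\le C\sigma^22^{(3-q)i-j}.$$
Suppose $q<2$. On $E_j$ we have $\|Z_y\|^2\le(2^i\sigma)^{2-q}\|Z_y\|^q$. The second moment is therefore at most $2\sigma^22^{(2-q)i}\le2\sigma^22^{(3-q)i-j}$.

(ii) A block outside $\bigcup_jE_j$ satisfies $p_y>2p_{\vartheta_i}$ or $\|Z_y\|>2^i\sigma$. By (9) and Markov's inequality, such blocks have $\mathbb P_y^s$-probability at most $C2^{-qi}$. By Hölder's inequality, their contribution to $\mathbb E_y^s[RZ_y]$ has norm at most $C\sigma2^{-(q-1)i}$. Now average over $\xi$ and apply Lemma 3, noting that $N^{-2}\le2^{-(q-1)i}$. ∎

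## Appendix B: Proof of Theorem 5

We use the normalization of Section 4, so that $\beta_q=1-1/q$. Note that $\ell\le C\bar\ell$.

If (4) has no solution, then $d\ell/N\ge1/(C\Lambda)$, and (5) follows from $\mathcal G_\delta\le2\sigma$. Assume from now on that $I$ exists. Then $\ell\le N$, $2^I\le N$ and $I+1\le C\Lambda$.

**Step 1: The budget.** The stamp of slot $(i,j)$ is nondecreasing. It takes at most
$$1+\frac2{\epsilon_I\rho_j}\le3\cdot2^{j+(q-1)I}$$
values. Since $m_{ij}\le2D2^{(q+1)i-j}$, the number $M_i$ of blocks ever collected for row $i$ satisfies
$$M_i\le6(I+1)D\,2^{(q+1)i+(q-1)I}\le\tfrac34M\,2^{-(q+1)(I-i)},\tag{10}$$
by (4). Hence $\sum_iM_i\le M$. Each block costs $2\ell$ transitions, and $n$ divides $\ell$. So the algorithm always fits in $K$ iterations.

**Step 2: The anchors.** Rounding moves a point by at most $\eta/10$, so every update has length at most $1.1\eta$. Two times with the same $j$-th stamp differ by less than $\rho_j/\eta$. Therefore, whenever row $i$ is evaluated at $x_t$,
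$$\|x_t-\vartheta_{ij}\|\le2\rho_j\qquad\text{for all }j\le i.\tag{11}$$
The stamps are dyadic, and all slots of a row are checked together. So if slot $(i,l)$ is stale, every slot $(i,j)$ with $j>l$ is stale too. Consequently, the anchors $\vartheta_{i0},\dots,\vartheta_{ij}$ are known before slot $(i,j)$ is filled, and they stay fixed while its blocks are in use.

**Step 3: Uniform accuracy.** All points at which a row is evaluated lie in a deterministic set $\mathcal X$ of at most $(11\sqrt d\,t_{\max}+1)^d$ lattice points. Since $\epsilon_I\ge N^{-2}$, we have $t_{\max}\le2LN^4$. Thus $\log|\mathcal X|\le Cd\Lambda$, where $C$ does not depend on $C_0$ or $C_1$. Choose $C_1$ so that
$$2N|\mathcal X|e^{-D}\le1/N.$$

Consider one filling of a slot $(i,j)$, and condition on the history before it. Fix $x\in\mathcal X$. If $j\ge1$, require also that $\|x-\vartheta_{i,j-1}\|\le2\rho_{j-1}$. Let $\bar Y_j(x)$ be the mean of (3) when the block starts from $\mu_{\vartheta_{i0}}$.

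Condition further on everything before the unrecorded steps of a given block. By (7), the starting law of that block is within $N^{-2}/2$ of $\mu_{\vartheta_{i0}}$ in total variation. By Proposition 4(i), the conditional mean of its contribution is therefore within $\sigma N^{-2}$ of $\bar Y_j(x)$.

Apply (6) to the conditionally centered contributions, with
$$b=2^{i+2}\sigma,\qquad V=C\sigma^22^{(3-q)i-j},\qquad m=m_{ij}.$$
With probability at least $1-2e^{-D}$, the slot average differs from $\bar Y_j(x)$ by at most
$$C\sigma2^{-(q-1)i}+C\sigma2^{j-qi}+\sigma N^{-2}\le C\sigma2^{-(q-1)i}.\tag{12}$$

There are at most $N$ fillings. Hence (12) holds for all fillings and all admissible $x$ on an event $\mathcal E$ of probability at least $1-1/N$. By (11), it then holds at the actual iterates, even though they depend on the stored blocks.

Integrate Proposition 4(ii) over $s\sim\mu_{\vartheta_{i0}}$ and add (12) over $j\le i$. For sufficiently large $C_0$, every estimate computed from row $i$ on $\mathcal E$ satisfies
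$$\|v-\nabla F(x_t)\|\le\epsilon_i.\tag{13}$$

**Step 4: The final policy.** Work on $\mathcal E$. If row $i$ produces an update, then (13) gives
$$\langle\nabla F(x_t),v/\|v\|\rangle\ge\tfrac34\|v\|,\qquad\|\nabla F(x_t)\|\le\tfrac54\|v\|.$$
Using $\|v\|>4\epsilon_I$ and $L\eta=\epsilon_I$, we obtain
$$F(x_{t+1})-F(x_t)\ge\tfrac34\eta\|v\|-\tfrac18\eta\|v\|-\tfrac L2(1.1\eta)^2\ge\eta\epsilon_I.$$
Since $|F|\le1$, there cannot be $t_{\max}+1$ updates. The algorithm therefore stops at a point where row $I$ produces no update. By (13),
$$\|\nabla F(\theta_{K+1})\|\le5\epsilon_I.$$

**Step 5: The average.** Every policy run while filling row $i$ is an anchor of that row. If $i\ge1$, row $i-1$ produced no update at that anchor, so $\|\nabla F\|\le5\epsilon_{i-1}\le20\epsilon_i$ there. If $i=0$, the bound $20\epsilon_0$ follows from Lemma 3.

Row $i$ uses at most a fraction $M_i/M$ of the iterations. Since $\epsilon_i^2=\epsilon_I^22^{2(q-1)(I-i)}$ and $q\le3$, (10) gives
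$$\frac1K\sum_{k=1}^K\|\nabla F(\theta_k)\|^2\le25\epsilon_I^2+300\epsilon_I^2\sum_{i=0}^I2^{(q-3)(I-i)}\le325(I+1)\epsilon_I^2.$$
Maximality of $I$ in (4) gives $2^{-2qI}\le C\Lambda^2d\ell/N$. Hence
$$(I+1)\epsilon_I^2\le C\Lambda^3\sigma^2\big(2^{-2qI}\big)^{\beta_q}\le C\Lambda^5\sigma^2(d\ell/N)^{\beta_q}.$$
Since $\mathcal G_\delta\le\|\nabla F\|$, this proves (5) on $\mathcal E$. The complement of $\mathcal E$ adds at most $8\sigma^2/N$ to the expectation, which is absorbed in the bound. ∎

## Appendix C: Proof of Theorem 7

Notation introduced here is local to this appendix. We build a function that behaves like a counter. Its stationary points can be reached only by finding many hidden keys in order. The low digits change often but have little effect on the value, so rarely chosen actions suffice to carry them.

Fix integers $T\ge2$ and $k\ge1$ and an odd integer $m$. Let
$$d=kTm,\qquad H_i=(5T+1)^i,\qquad H=H_k.$$
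A point $X\in\mathbb R^d$ consists of *registers* $X_{ij}\in\mathbb R^m$, with level $1\le i\le k$ and position $1\le j\le T$. We write $\nabla_{ij}$ for the gradient in $X_{ij}$.

### C.1 A Bounded Function with Hidden Critical Points

Let $U_1,\dots,U_m$ be independent, with a fixed smooth symmetric density supported on $[-1/20,1/20]$. For $w\in\mathbb R^m$, define
$$\varphi(w)=\mathbb E\operatorname{median}(\cos w_1+U_1,\dots,\cos w_m+U_m).$$

**Lemma 8.** *The function $\varphi$ is smooth, $|\varphi|\le1$, $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|=O(m)$. Moreover:*

*(i) If $|\varphi(w)|\le3/4$, then $\|\nabla\varphi(w)\|\ge0.4/\sqrt m$.*

*(ii) If $b$ is uniform on $[0,2\pi)^m$, then $\mathbb P(|\varphi(w-b)|>1/4)\le2e^{-cm}$ for every $w$, where $c>0$ is an absolute constant.*

*Proof.* Monotonicity of the median and symmetry of the $U_l$ give $|\varphi|\le1$. Let $Q_l(w)$ be the probability that entry $l$ is the median. Then $\sum_lQ_l=1$ and $\partial_l\varphi=-Q_l\sin w_l$, so $\|\nabla\varphi\|\le1$. Differentiating the noise density shows that $\varphi$ is smooth and that each partial derivative of $Q_l$ is $O(1)$. This gives the Hessian bound.

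Let $z$ be the median of the numbers $\cos w_l$. Then $|z-\varphi(w)|\le1/20$, and $Q_l>0$ implies $|\cos w_l-z|\le1/10$. Under the hypothesis of (i), every such $l$ has $|\cos w_l|\le0.9$ and hence $|\sin w_l|\ge0.4$. Since $\sum_lQ_l^2\ge1/m$, (i) follows.

The event in (ii) requires that a majority of the independent variables $\cos(w_l-b_l)$ exceed $1/5$, or that a majority lie below $-1/5$. Each inequality has a fixed probability below $1/2$. Hoeffding's inequality completes the proof. ∎

Let $\alpha$ be the odd function with
$$\alpha(z)=\begin{cases}0,&0\le z\le1/4,\\8(z-1/4)^2,&1/4\le z\le1/2,\\1-8(3/4-z)^2,&1/2\le z\le3/4,\\1,&z\ge3/4.\end{cases}$$
Its derivative is Lipschitz, and
$$0\le\alpha'\le4,\qquad\min\{\alpha^2,1-\alpha^2\}\le(\alpha')^2.\tag{14}$$

### C.2 The Counter

Take the complete $T$-ary tree with leaves at height $0$ and root at height $k$. Give each non-root node $u$ an independent *key* $b_u$, uniform on $[0,2\pi)^m$. If $u$ is the $j$-th child of a node of height $i$, set
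$$\varphi_u=\varphi(X_{ij}-b_u),\qquad a_u=\alpha(\varphi_u).$$
Set $\varphi_{\rm root}=0$. We say that $X$ *touches* $u$ if $a_u\ne0$.

For a leaf $u$, put $h_u=\varphi_u$. For a node $v$ of height $i\ge1$ with children $u_1,\dots,u_T$, define the weights
$$\omega_{u_j}=(1-a_{u_j}^2)\prod_{l<j}a_{u_l}^2,\qquad\omega_v^*=\prod_{l=1}^Ta_{u_l}^2.$$
These $T+1$ weights are nonnegative and sum to one. Put
$$h_v=5H_{i-1}\sum_{j=1}^Ta_{u_j}+\sum_{j=1}^T\omega_{u_j}h_{u_j}+\omega_v^*H_{i-1}\varphi_v.\tag{15}$$
By induction, $|h_v|\le H_i$. Let $h=h_{\rm root}$.

**Lemma 9.** *If $X$ does not touch the last child of the root, then some register $(i,j)$ satisfies*
$$\|\nabla_{ij}h(X)\|\ge\frac{H_{i-1}}{2000\,kTm}.$$

*Proof.* Let $v$ have height $i$, and let $u$ be its $j$-th child. The register $X_{ij}$ enters $h_v$ only through $\varphi_u$.

The last two terms of (15) form a mixture of numbers in $[-H_{i-1},H_{i-1}]$. This mixture is affine in $a_u^2\in[0,1]$, so its derivative in $a_u$ has absolute value at most $4H_{i-1}$. Hence
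$$\nabla_{ij}h_v=\big(\zeta H_{i-1}\alpha'(\varphi_u)+\omega_ue_u\big)\nabla\varphi(X_{ij}-b_u)\quad\text{for some }\zeta\in[1,9].\tag{16}$$
Here $e_u=1$ if $u$ is a leaf, and $e_u=\omega_u^*H_{i-2}$ otherwise. Both terms in the bracket are nonnegative, and $\|\nabla_{ij}h_v\|\le37H_{i-1}$.

If $v'$ has height greater than $i$, then
$$\nabla_{ij}h_{v'}=\sum_{u'\text{ child of }v'}\omega_{u'}\nabla_{ij}h_{u'}.\tag{17}$$
So the bound $37H_{i-1}$ holds at every node of height at least $i$.

Set $\chi=1/(400kT\sqrt m)$. Call an internal node *decided* if $\alpha'(\varphi_u)\le\chi$ for all its children $u$. By (14), each $a_u^2$ is then within $\chi^2$ of $0$ or $1$. So one of the node's $T+1$ weights is at least $1-T\chi^2$. Call this weight *heavy*.

Start at the root. As long as the current node is decided and its heavy weight belongs to a child, move to that child. The descent ends in one of two ways.

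- It ends at an undecided internal node $v$, of height $i$. Some child $u$ has $\alpha'(\varphi_u)>\chi$. Then $|\varphi_u|<3/4$, and the bracket in (16) is at least $\chi H_{i-1}$.
- It ends at a node $u$ that is a leaf or has heavy weight $\omega_u^*$. This node is not the root, because $\omega^*_{\rm root}=0$. Let $v$ be its parent, of height $i$. Since $\omega_u\ge1/2$, we have $|\varphi_u|<3/4$. The bracket in (16) is at least $H_{i-1}/(4(5T+1))\ge\chi H_{i-1}$.

In both cases, let $j$ be the position of $u$ among the children of $v$. Lemma 8(i) gives $\|\nabla_{ij}h_v\|\ge0.4\chi H_{i-1}/\sqrt m$.

Every edge between the root and $v$ is heavy. By (17), each such edge changes this gradient by at most $74T\chi^2H_{i-1}$. The total change is at most
$$74kT\chi^2H_{i-1}\le0.2\chi H_{i-1}/\sqrt m,$$
which proves the lemma. ∎

We next split $h$ by levels. Let $\Omega_v$ be the product of the weights $\omega_u$ along the path from the root to $v$, with $\Omega_{\rm root}=1$. Define
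$$f_1=\sum_{v\text{ of height }1}\Omega_vh_v,\qquad f_i=H_{i-1}\sum_{v\text{ of height }i}\Omega_v\Big(5\sum_{u\text{ child of }v}a_u+\omega_v^*\varphi_v\Big)\quad(i\ge2).$$
Then $h=\sum_if_i$ and $|f_i|\le H_i$. The function $f_i$ depends only on registers of level at least $i$.

Along any unit-speed line, the weight vector of a node has first and almost-everywhere second derivatives of $\ell_1$ norm at most $B_0$, for some $B_0\ge1$ polynomial in $T$ and $m$. The weights at each node sum to one, so at each height the product rule gives
$$\sum_v|\Omega_v'|\le kB_0,\qquad\sum_v|\Omega_v''|\le k^2B_0^2.$$
Hence $\nabla f_i$ is $BH_i$-Lipschitz for some $B$ polynomial in $k$, $T$ and $m$. Only $f_1,\dots,f_i$ depend on level $i$. Therefore
$$\nabla_{ij}h\ \text{ is }2BH_i\text{-Lipschitz}.\tag{18}$$

### C.3 The Policy Class and the MDP

Define probabilities
$$\lambda_i=\frac{H_i}{\sum_{l=1}^kH_l}\ \text{ if }q<3,\qquad\lambda_i=\frac1k\ \text{ if }q\ge3,$$
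and set
$$A=2\max_i\frac{H_i}{\lambda_i},\qquad g_i=\frac{\lambda_i^{-1/q}}{k\sqrt d},\qquad\varsigma=\frac1{24000(5T+1)kTmB\sqrt d}.$$
For $\theta\in\mathbb R^d$, let $X(\theta)_{ij}=\varsigma g_i\theta_{ij}$.

The policy ignores the state. It draws a type $\iota\in\{1,\dots,k\}$ with probabilities $\lambda_\iota$, and a vector $S\in\mathbb R^d$ of independent standard logistic variables. Its action consists of $\iota$ and the registers of $W=X(\theta)+\varsigma S$ at levels at least $\iota$. We set the other registers of $W$ to zero. This policy class does not depend on the keys.

The logistic log-density has derivative bounded by one, and $g_i$ is nonincreasing in $i$. An action of type $\iota$ therefore has score norm at most $\sqrt d\,g_\iota=\lambda_\iota^{-1/q}/k$. Thus $\mathbb E\|\psi_\theta\|^q\le k^{1-q}\le1$.

The states are $\pm1$, and $r(s,a)=s$. After the action $(\iota,W)$, the kernel $P$ draws the next state with mean
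$$f_\iota(W)/(A\lambda_\iota)\in[-1/2,1/2].$$
We call this draw the *answer*. The transition does not depend on the current state, so A.2 holds with $\tau=1$. Moreover,
$$J(\theta)=(1-\gamma)s_\circ+\frac\gamma A\,\mathbb E\,h(X(\theta)+\varsigma S).$$
This proves part (i) of the theorem.

Assume that $\lambda_1\ge1/N$. Suppose $X(\theta)$ does not touch the last child of the root, and take $(i,j)$ from Lemma 9. If $\|\theta'-\theta\|\le1/N$, then $\|X(\theta')-X(\theta)\|\le\varsigma$. Since $\mathbb E\|S\|\le2\sqrt d$, (18) gives
$$\big\|\mathbb E\nabla_{ij}h(X(\theta')+\varsigma S)-\nabla_{ij}h(X(\theta))\big\|\le6BH_i\varsigma\sqrt d=\frac{H_{i-1}}{4000\,kTm}.$$
This bound is preserved under convex combinations over $\theta'$. Since $g_iH_{i-1}$ is nondecreasing in $i$, we conclude that
$$\mathcal G_{1/N}(\theta)\ge\frac{\gamma\varsigma g_iH_{i-1}}{4000\,kTmA}\ge\frac{\gamma\varsigma g_1}{4000\,kTmA}.\tag{19}$$

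### C.4 The Keys Must Be Found in Order

Number the non-root nodes $1,\dots,n_*$ in post-order, so that children precede their parent and siblings go from left to right. The last child of the root has number $n_*\le2T^k$.

**Lemma 10.** *Suppose $400N\le T^kA^2\lambda_1$ and $2(N+1)n_*e^{-cm}\le1/20$. Then, for any learner, $X(\hat\theta)$ touches node $n_*$ with probability at most $1/4$. The probability includes the draw of the keys.*

*Proof.* We reveal every answer to the learner, even when a restart overrides it. Call $W_1,\dots,W_N$ and $W_{N+1}=X(\hat\theta)$ the *queries*. Let $t_u$ be the index of the first query that touches a node numbered at least $u$, or $\infty$ if there is none. Set $t_0=1$.

*Reference functions.* Fix a leaf $u$. Define $f_i^\circ$ by setting $\varphi_{u'}=a_{u'}=0$ for all $u'\ge u$. These functions do not depend on the keys numbered $u$ or higher, and $|f_i^\circ|\le H_i$.

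Suppose a query touches no node numbered at least $u$. Then all the values $a_{u'}$ and all the weights agree in $f_i$ and $f_i^\circ$. The functions differ only in the terms linear in $\varphi_{u'}$, for $u'\ge u$.

For $u'>1$, the coefficient of $\varphi_{u'}$ contains the factor $a_{u'-1}^2$. Indeed, if $u'$ is internal, then $u'-1$ is its last child, and the factor occurs in $\omega_{u'}^*$. If $u'$ is a leaf, then $u'-1$ is the left sibling of $u'$ or of one of its ancestors, and the factor occurs in $\Omega_{u'}$.

So only the term $\Omega_u\varphi_u$ of $f_1$ can differ. It has absolute value at most one, and it vanishes for queries before time $t_{u-1}$.

*The cost of one leaf.* Let $n_0=\lfloor A^2\lambda_1/200\rfloor$ and
$$\mathcal E_u=\{t_u<\infty,\ t_u-t_{u-1}\le n_0\}.$$
For fixed keys, define two auxiliary experiments. The *reference* experiment answers every query using $f^\circ$. The *hybrid* experiment uses $f$ in the window $t_{u-1}\le t<\min\{t_u,t_{u-1}+n_0\}$, and $f^\circ$ elsewhere. Whether $t$ lies in the window is determined by the first $t$ queries.

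The hybrid and true experiments agree until query $\min\{t_u,t_{u-1}+n_0\}$ has been issued, at which point $\mathcal E_u$ is determined. They therefore give $\mathcal E_u$ the same probability.

The hybrid and reference answers differ only for type-1 queries in the window. There the means differ by at most $1/(A\lambda_1)$ and lie in $[-1/2,1/2]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, each such answer contributes at most $\frac43(A\lambda_1)^{-2}$.

The type of each action is independent of the past. Counting the first query of the window separately, the expected number of type-1 queries in the window is at most $1+\lambda_1n_0$. Since $A\lambda_1\ge2H_1\ge22$, the chain rule gives
$$\mathrm{KL}(\text{hybrid}\,\|\,\text{reference})\le\frac43\Big(\frac1{484}+\frac1{200}\Big)<\frac1{100}.$$
By Pinsker's inequality, the two experiments are within $0.071$ in total variation.

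In the reference experiment, the queries are independent of the keys numbered $u$ or higher. By Lemma 8(ii) and a union bound, $t_u<\infty$ has probability at most $1/20$ there. Averaging over the keys gives $\mathbb P(\mathcal E_u)\le1/8$.

*Summing over leaves.* If $t_{n_*}<\infty$, the gaps $t_u-t_{u-1}$ of the $T^k$ leaves sum to at most $N\le T^k(n_0+1)/2$. At least half of the events $\mathcal E_u$ must then occur. By Markov's inequality, this has probability at most $1/4$. ∎

### C.5 Choice of Parameters

Let $p=1$ if $q<3$ and $p=2$ if $q\ge3$. The definitions give:

- for $q<3$: $\ 2H\le A\le4H$ and $\lambda_1=2H_1/A$;
- for $q\ge3$: $\ A=2kH$ and $\lambda_1=1/k$.

In both cases $A^2\lambda_1\ge H^p$.

Fix $T$, and define $\varepsilon_T\in(0,1)$ by $T=(5T+1)^{1-\varepsilon_T}$. Let $k$ be the smallest integer with $T^kH^p\ge400N$. With constants depending on $T$,
$$k=O(\log N),\qquad H=O\big(N^{1/(p+1-\varepsilon_T)}\big).$$
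In particular, $\lambda_1\ge1/N$ for large $N$. Choose an odd $m=O(\log N)$ satisfying the second hypothesis of Lemma 10. Then $d=O(\log^2N)$, and $1/\varsigma$ is polylogarithmic in $N$.

By Lemma 10 and (19), with probability at least $3/4$,
$$\mathcal G_{1/N}(\hat\theta)^2\ \ge\ \frac1{(\log N)^{O(1)}}\times\begin{cases}H^{-2(1-1/q)},&q<3,\\H^{-2},&q\ge3.\end{cases}$$
Up to logarithmic factors, the two cases are at least
$$N^{-2(1-1/q)/(2-\varepsilon_T)}\qquad\text{and}\qquad N^{-2/(3-\varepsilon_T)}.$$
Since $\varepsilon_T\to0$ as $T\to\infty$, we can fix $T$ so that the relevant exponent is below $\beta_q+\kappa/2$.

For large $N$, the expectation of $\mathcal G_{1/N}(\hat\theta)^2$ is then at least $N^{-\beta_q-\kappa}$ on average over the keys, and hence for some choice of keys. Finally, $\|\nabla J\|\ge\mathcal G_{1/N}$ because $J$ is differentiable. This proves part (ii). ∎
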